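# The Minimal Size of a Universal Restricted Boltzmann Machine

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many hidden units a restricted Boltzmann machine needs in order to approximate every distribution on $n$ bits. For all large $n$ the answer is the parameter-counting bound $\lceil 2^n/(n+1)\rceil-1$ or one more, and for almost all $n$ it is the bound itself. The best published upper bound is larger by a factor of order $\log n$.

## 1 Introduction

Counting parameters tells us how large a model must be to express every target, but not whether that size is enough. A restricted Boltzmann machine (RBM) with $n$ visible and $m$ hidden units has $(n+1)(m+1)-1$ parameters, so universality requires $m\ge\lceil 2^n/(n+1)\rceil-1$. Hidden variables also impose inequalities on the visible distribution, and these can make the count misleading. For $n=3$ it suggests one hidden unit, whereas three are needed (see Montúfar, 2018).

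In this paper, we show that the count is exactly right for almost all $n$, and is off by at most one for all large $n$. For example, if $n+1$ is a large prime, the smallest universal RBM has exactly $(2^n-1)/(n+1)$ hidden units.

We first reduce universality to finding one family of rectified linear units (ReLUs) whose sum is affine and whose Jacobian has full rank (Section 2). To meet both requirements with almost no spare parameters, we construct many families that all have the same sum (Section 3), and cancel that sum with a few extra units (Section 4). Exchanging two thresholds leaves the sum unchanged and alters just one row of a reduced Jacobian. This turns the rank condition into a combinatorial assignment problem, which we solve in Section 5.

### Related Works

Freund & Haussler (1991), Younes (1996) and Le Roux & Bengio (2008) proved universality with about $2^n$ hidden units. Montúfar & Ay (2011) lowered this to $2^{n-1}-1$. Montúfar & Rauh (2017) obtained $\frac{2(\log n+1)}{n+1}2^n-1$, and the remaining logarithmic gap is discussed by Montúfar (2018). A similar gap arises for quadratizations of pseudo-Boolean functions that are linear in the auxiliary variables (Anthony et al., 2017).

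Cueto et al. (2010) introduced the ReLU, or tropical, version of the RBM and expressed its dimension through the spaces that we call $V(\mathcal G)$. Montúfar & Morton (2017) proved that the RBM always has the expected dimension. At the counting bound, this shows that the model contains an open set of distributions, which is weaker than universality.

Our extra units are supported on faces of the cube, as in Younes (1996) and Montúfar & Rauh (2017). Martens et al. (2013) used units with parallel weights to represent symmetric functions. Splitting the variables into a short and a long block is a classical device of Shannon and Lupanov in circuit synthesis.

## 2 Restricted Boltzmann Machines

Let $Q_n=\{0,1\}^n$ and $N=n+1$. Let $\mathcal A$ be the space of affine functions on $Q_n$, and write $[a]_+=\max(a,0)$. An RBM with $m$ hidden units represents the distributions whose logarithm has the form
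$$a(x)+\sum_{j=1}^m\log\left(1+e^{g_j(x)}\right),\qquad a,g_1,\dots,g_m\in\mathcal A. \tag{1}$$
Let $m(n)$ be the least $m$ for which these are dense among all distributions on $Q_n$.

**Theorem 1.** *There are constants $C$ and $n_0$ such that, for $n\ge n_0$,*
$$\left\lceil\frac{2^n}{n+1}\right\rceil-1\ \le\ m(n)\ \le\ \left\lfloor\frac{2^n+C\log^3n}{n+1}\right\rfloor .$$
*With the number of hidden units on the right, every strictly positive distribution is represented exactly.*

The lower bound is the known parameter count (Montúfar, 2018). The upper bound is our contribution.

**Corollary 2.** *For all large $n$, $m(n)$ is $\lceil 2^n/N\rceil-1$ or $\lceil 2^n/N\rceil$. It takes the first value for a set of $n$ of density one, which includes all large $n$ with $n+1$ prime.*

Proofs not given in the text are in Appendix A.

### Balanced Families

A *unit* is a function $g\in\mathcal A$ with no zero on $Q_n$. We write $\mathbf 1_g$ for the indicator of its *active set* $\{g>0\}$. For a finite family $\mathcal G$ of units, let
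$$V(\mathcal G)=\mathcal A+\sum_{g\in\mathcal G}\mathcal A\cdot\mathbf 1_g .$$
This is the image of the Jacobian of $a+\sum_g[g]_+$ with respect to the parameters. We call $\mathcal G$ *balanced* if $\sum_g[g]_+\in\mathcal A$.

**Lemma 3.** *If a family $\mathcal G$ of $m$ units is balanced and $V(\mathcal G)=\mathbb R^{Q_n}$, then every function on $Q_n$ has the form (1).*

**Lemma 4.** *If $\mathcal G$ is balanced and $\sum_{g\in\mathcal H}[g]_+\in V(\mathcal G)$, then some balanced family has the same list of active sets as $\mathcal G\cup\mathcal H$.*

## 3 Families with a Fixed Sum

From now on $n$ is sufficiently large. Choose $T=2^t$ with $N^{4/5}\le T<2N^{4/5}$, and put $s=4t+1$ and $r=n-s$. Define integers $\kappa,\rho,\kappa'$ by
$$2^s-1=2(r+1)\kappa+\rho,\qquad 0\le\rho<2(r+1),\qquad \kappa'=\lfloor\kappa/2\rfloor .$$
Then $s=\Theta(\log N)$, $\kappa=\Theta(N^{11/5})$ and $T^3=\Theta(N^{12/5})$. In particular,
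$$N=o(s\kappa/N),\qquad s\kappa/N=o(\kappa),\qquad s\kappa=o(T^3). \tag{2}$$

**Fibers and gaps.** Write $x=(y,z)\in Q_s\times Q_r$. The set $Q_s\times\{z\}$ is the *fiber* over $z$. Write $y=(v,u)$, where $v$ is a bit and $0\le u<T^4$ is the integer encoded by the other $4t$ bits. We order each fiber by the linear function
$$\varphi(y)=2u+(2w+1)v,\qquad w=T^3+T^2+T .$$
It is injective, with maximum $\Lambda=2T^4+2w-1$. Its values have spacing $2$ in $[0,2w]$ and $[\Lambda-2w,\Lambda]$, and spacing $1$ in between. Complementing all bits of $y$ replaces $\varphi$ by $\Lambda-\varphi$.

A *gap* is an interval between consecutive values $\varphi(y)<\varphi(y')$. Its *vector* is $y'-y\in\mathbb R^s$, and the *jump* of a function $f$ there is $f(y')-f(y)$. There are $2^s-1$ gaps.

**Layout.** We first set aside $\rho$ gaps. Consider the faces
$$\Phi_1=\{v=0,\ u<T^3\},\quad \Phi_2=\{v=0,\ T^3\le u<T^3+T^2\},\quad \Phi_3=\{v=0,\ T^3+T^2\le u<w\}.$$
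The $j$th gap inside $\Phi_2$ has *order* $i$ if $2^i$ is the largest power of two dividing $j$. There are $2^{2t-1-i}$ gaps of order $i$, all with the same vector. Using the binary expansion of $\rho$, choose orders that account for exactly $\rho$ gaps, and call these gaps *blank*. Since $\rho=o(T^2)$, all chosen orders are at least $5$.

The other gaps form a lower and an upper half, each with $(r+1)\kappa$ gaps. The halves meet at $\varphi=J=(\Lambda+\rho)/2$. In each half, number the gaps from the outer end and assign them the following roles and orientations.

| Gaps | Role | In the lower half | In the upper half |
|---|---|---|---|
| $1,\dots,\kappa-1$ | *home window* | up | down |
| $\kappa+1$ | *stray gap* | up | down |
| the other $r\kappa$ | *zone* | down | up |

The $3\kappa'$ gaps of a zone nearest to $J$ form its *buffer*. Each stray gap lies between two gaps of the zone of the opposite orientation.

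**Units.** Given a center $\zeta\in Q_r$, a slope $\mu>0$ and thresholds $\tau_0,\dots,\tau_r$, consider
$$g(y,z)=\pm\mu\Big(\varphi(y)-\tau_0-\sum_{l=1}^r(\tau_l-\tau_0)\,|z_l-\zeta_l|\Big). \tag{3}$$
This is affine on $Q_n$. Its orientation is up for the plus sign and down for the minus sign. It changes sign at the *home threshold* $\tau_0$ over $\zeta$, and at the *away threshold* $\tau_l$ over the neighbor $\zeta\oplus e_l$.

For each center and each orientation we take a *bundle* of such functions. A bundle has its own integer parameter $h\in[1,\kappa/10]$. It consists of $\kappa-3h$ *light* units of slope $1$ and $2h$ *heavy* units of slope $3/2$, with each kind numbered from $1$.

**Arrangements.** A light threshold occupies one gap and sits at its midpoint. Two heavy thresholds together occupy a *triple* of adjacent gaps. They sit in the two outer gaps, each at one third of that gap's length from the middle gap. An *arrangement* places all thresholds as follows.

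- Over its center, a bundle fills the home window of its orientation with its light units in order, except the last, and then with the heavy pairs $(1,2),(3,4),\dots$. The last light unit takes the stray gap of that orientation.
- Over any $z$, each zone is partitioned into single gaps and triples. These are occupied by the away thresholds of the $r$ bundles of that orientation centered at the neighbors of $z$.
- For $l\le3$ and $j\le\kappa'$, light unit $j$ of the bundle at $z\oplus e_l$ takes buffer gap number $(l-1)\kappa'+j$, counted from $J$.

The sizes agree because $(\kappa-3h)+3h=\kappa$.

**Lemma 5.** *In any arrangement, each function (3) is a unit, and is active only over its center and the neighbors of its center. Moreover,*
$$\sum_g[g(y,z)]_+=F(y):=a(y)+\sum_{\gamma\text{ not blank}}[\varphi(y)-\operatorname{mid}(\gamma)]_+ ,$$
*where $\operatorname{mid}(\gamma)$ is the midpoint of the gap $\gamma$ and $a$ is a fixed affine function.*

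Thus we may vary the number of units from center to center, and rearrange their thresholds, without changing the sum.

## 4 Cancelling the Sum

Read $y$ as the string consisting of $v$ and then the bits of $u$, most significant first. The faces $\Phi_1,\Phi_2,\Phi_3$ and their images under complementation are each defined by a prefix. Let $\mathcal P$ be the coarsest partition of $Q_s$ into prefix faces that has these six among its parts. It has $O(s)$ parts.

Let $Y$ be the space of functions of $y$ that are affine on each part, and put $p=\dim Y-1=O(s^2)$.

**Lemma 6.** *There is a balanced family $\mathcal S$ of $p$ units whose indicators, together with the constant function, form a basis of $Y$. It satisfies $F\in V(\mathcal S)$.*

We cannot afford to waste these $p$ units, so they must also contribute to the rank. Call a gap *open* if it is blank, or if it is the middle of three adjacent gaps of a zone, none of which is in the buffer or adjacent to a blank or stray gap.

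**Lemma 7.** *There are open gaps $\gamma_1,\dots,\gamma_p$ whose jumps are linearly independent functionals on $Y$.*

## 5 Understanding the Rank

### 5.1 Step-based characterization of the Jacobian

The *up step* at a gap in a given fiber is the indicator of the points of that fiber above the gap. The *down step* is the indicator of those below it.

Let $\mathcal M$ be the family of units in an arrangement. An affine function of $z$ can take arbitrary values on a center and its $r$ neighbors. By Lemma 5, $V(\mathcal M)$ therefore contains the step at every threshold, with the orientation of its unit. These *threshold steps* account for $r+1$ of the $N$ parameters of each unit.

Fix an affine basis $B\subset Q_r$. The *vacancies* are the following pairs of a fiber and a gap:

- the blank gaps and the middle gaps of triples, in every fiber;
- one of the two stray gaps, of our choice, in each fiber over $z\notin B$.

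For a vacancy $\nu$, let $\sigma_\nu$ be the step at $\nu$ with the orientation of the two adjacent gaps.

The threshold steps, the functions $1,z_1,\dots,z_r$ and the $\sigma_\nu$ form a basis of $\mathbb R^{Q_n}$. Indeed, there are $2^n$ of them, and they include a step at every gap of every fiber. For $z\notin B$, the two steps at the chosen stray gap add up to the indicator of the fiber. The affine functions of $z$ then supply the indicators of the remaining fibers. Hence
$$2^n=(r+1)(|\mathcal M|+1)+\#\text{vacancies}. \tag{4}$$
Let $\lambda_\nu(f)$ be the coefficient of $\sigma_\nu$ in $f$. Unless $\nu$ is a stray gap, this is the jump of $f$ at $\nu$, up to sign.

Form a matrix $M$ with a row for each vacancy by applying the functionals $\lambda_\nu$ to
$$y_j\mathbf 1_g\quad(g\in\mathcal M,\ j\le s)\qquad\text{and}\qquad \mathbf 1_g,\ z_l\mathbf 1_g\quad(g\in\mathcal S,\ l\le r).$$
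If $M$ has independent rows, then $V(\mathcal M\cup\mathcal S)=\mathbb R^{Q_n}$.

Two units *flank* the middle of a triple if they own its two heavy thresholds, or own light thresholds in the two gaps adjacent to the triple. They flank a blank or stray gap if they own light thresholds in its two adjacent gaps. In both cases, the light thresholds are required to lie in a zone, outside its buffer.

**Lemma 8.** *Suppose $g,g'$ flank a vacancy $\nu$ with vector $\Delta_\nu$. Exchanging their thresholds in this fiber gives another arrangement and changes only row $\nu$ of $M$. The change $q_\nu$ equals $\pm\Delta_\nu$ on the columns of $g$, its negative on the columns of $g'$, and zero elsewhere.*

*Proof.* The two units have the same slope and orientation, so the result is an arrangement with the same basis. Let $I$ be the set of points of the fiber between the two thresholds. By Lemma 5, the functions $y_j\mathbf 1_g$ and $y_j\mathbf 1_{g'}$ change by $y_j\mathbf 1_I$, with opposite signs.

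The function $y_j\mathbf 1_I$ is a combination of steps of the common orientation, taken at the gaps from one threshold to the other. All of these are threshold steps except $\sigma_\nu$. Its coefficient is $\pm(\Delta_\nu)_j$, with a sign independent of $j$. ∎

### 5.2 Combinatorial choice of the thresholds

We will assign flanking pairs to vacancies so that the vectors $q_\nu$ are independent. The function $\varphi$ was chosen to offer many gaps for this purpose.

**Lemma 9.** *For every proper subspace of $\mathbb R^s$, each of the intervals $[2w,\Lambda/2]$ and $[\Lambda/2,\Lambda-2w]$ contains at least $(T/16)^3$ gaps whose vectors lie outside the subspace.*

**Theorem 10.** *For all large $n$, the bundle parameters and the arrangement can be chosen so that $V(\mathcal M\cup\mathcal S)=\mathbb R^{Q_n}$ and*
$$N(|\mathcal M|+p)\le 2^n+s(p+10).$$

*Proof of Theorem 1.* By Lemmas 5 and 6, the family $\mathcal S$ is balanced and $\sum_{g\in\mathcal M}[g]_+\in V(\mathcal S)$. Lemma 4 gives a balanced family with the active sets of $\mathcal M\cup\mathcal S$, and Lemma 3 applies to it. By Theorem 10 its size is at most $(2^n+O(\log^3n))/N$. Any further hidden units can be given zero weights. ∎

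## 6 Conclusion and Future Work

Parameter counting gives the exact size of the smallest universal RBM for almost all $n$, and gives it to within one unit for all large $n$. Two cases remain. When a multiple of $n+1$ lies in $[2^n,2^n+C\log^3n]$, as happens when $n+1$ is a power of two, we do not know which of the two values is correct. Also, our $n_0$ is effective but very large, so small cases such as $n=4$ need other methods.

## A Proofs

**Proof of Corollary 2.** For large $n$ we have $C\log^3n\le N-1$, so the bounds of Theorem 1 differ by at most one. They coincide unless
$$2^{N-1}\equiv-e\pmod N\quad\text{for some integer }0\le e\le C\log^3n. \tag{5}$$
For large prime $N$, Fermat's little theorem excludes (5).

We now count the $N\le X$ satisfying (5). By the standard upper bound sieve, all but $O(X\log\log X/\log X)$ integers up to $X$ have a prime factor $\ell\in[\log^{12}X,\sqrt X]$. Write $N=\ell k$, and let $d_\ell$ be the order of $2$ modulo $\ell$. Then (5) gives $2^{k-1}\equiv-e\pmod\ell$, so $k$ lies in one of $O(\log^3X)$ classes modulo $d_\ell$. The number of such $N$ is at most
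$$O(\log^3X)\sum_\ell\Big(\frac X{\ell d_\ell}+1\Big).$$
At most $D^2$ primes have $d_\ell\le D$, since they divide $\prod_{d\le D}(2^d-1)$. Taking $D=L^{1/3}$ gives $\sum_{L\le\ell<2L}1/(\ell d_\ell)=O(L^{-1/3})$. Summing over dyadic ranges, the displayed quantity is $O(X/\log X)$. ∎

**Proof of Lemma 3.** Choose affine functions $a_0(f),a_g(f)$ depending linearly on $f$, with $f=a_0(f)+\sum_ga_g(f)\mathbf 1_g$. For some $\delta>0$, the functions $g+a_g(f)$ and $g$ have the same signs whenever $\|f\|_\infty\le\delta$. Put $A=\sum_g[g]_+\in\mathcal A$ and
$$\Psi_\beta(f)=a_0(f)-A+\frac1\beta\sum_g\log\left(1+e^{\beta(g+a_g(f))}\right).$$
On that ball, $\|\Psi_\beta(f)-f\|_\infty\le(m\log2)/\beta$.

Given a target $f^*$, for large $\beta$ the map $f\mapsto f-\Psi_\beta(f)+f^*/\beta$ sends the ball into itself. By Brouwer's theorem it has a fixed point $f$. Then $f^*=\beta\Psi_\beta(f)$ has the form (1). ∎

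**Proof of Lemma 4.** Write $\sum_{g\in\mathcal H}[g]_+=a_0+\sum_{g\in\mathcal G}a_g\mathbf 1_g$. For small $\varepsilon>0$, multiply the units of $\mathcal H$ by $\varepsilon$ and replace each $g\in\mathcal G$ by $g-\varepsilon a_g$. No sign changes, and the new sum is $\sum_{g\in\mathcal G}[g]_++\varepsilon a_0\in\mathcal A$. ∎

**Proof of Lemma 5.** The away thresholds of an up unit exceed its home threshold. For the first assertion it therefore suffices to prove $\tau_l+\tau_{l'}-\tau_0>\Lambda$ for distinct $l,l'\ge1$. Down units are handled by replacing $\varphi$ with $\Lambda-\varphi$, which replaces $J$ by $(\Lambda-\rho)/2$. In both cases $2J\ge\Lambda-\rho$.

Light unit $j\le\kappa'$ has $\tau_0=2j-1$. Its two smallest away thresholds are $J+j-\frac12$ and $J+\kappa'+j-\frac12$. Thus $\tau_l+\tau_{l'}-\tau_0\ge\Lambda-\rho+\kappa'>\Lambda$.

Every other unit has $\tau_0\le2\kappa+2$ and $\tau_l\ge J+3\kappa'$. Thus $\tau_l+\tau_{l'}-\tau_0\ge\Lambda-\rho+\kappa-5>\Lambda$.

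Now consider a triple, traversed in the direction of its orientation. Three light thresholds would contribute zero before it, average slopes $\frac12,\frac32,\frac52$ on its gaps, and slope $3$ afterwards. The two heavy thresholds contribute the same, so the two sums agree at every point of the fiber.

We may therefore compute the total as if every non-blank gap had one light threshold of its fixed orientation. The identity $[\tau-\varphi]_+=[\varphi-\tau]_+-(\varphi-\tau)$ gives the formula. ∎

**Proof of Lemma 6.** List the faces in the prefix tree of $\mathcal P$, parents first, followed by the nonempty faces $P\cap\{y_j=1\}$ with $P\in\mathcal P$. Their indicators span $Y$.

Start with the empty family and pass through the list. Skip a face $\Phi$ if its indicator is spanned by the constant and the indicators already chosen. Otherwise add the unit $g=1-2\operatorname{dist}(y,\Phi)$, using Hamming distance. It has $[g]_+=\mathbf 1_\Phi$, which is $y_j$ or $1-y_j$ times the indicator of an earlier face. Thus $[g]_+$ belongs to the current space $V$, and Lemma 4 keeps the family balanced. This constructs $\mathcal S$.

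The space $V(\mathcal S)$ contains every function of $y$ that is a polynomial of degree at most two on each part. It remains to check that $F$ is such a function.

The sum of $[\varphi-\operatorname{mid}(\gamma)]_+$ over all gaps is quadratic in $\varphi$ on each of the three ranges of equal spacing, and each part lies in one range. The sum over blank gaps is affine on every part other than $\Phi_2$. On $\Phi_2$, the number of gaps of order $i$ below $y$ is
$$k=\left\lfloor\frac{u-T^3+2^i}{2^{i+1}}\right\rfloor ,$$
which is linear in the bits of $u$. The midpoints of these gaps form an arithmetic progression. Their contribution is therefore quadratic in $(k,\varphi)$, and hence in $y$. ∎

**Proof of Lemma 7.** It suffices to show that a function $f\in Y$ with no jump at any open gap is constant.

A gap that is not open is within $O(\kappa)$ of $0$, $J$ or $\Lambda$, or is one or two places from a blank gap. Gaps of the last kind lie inside $\Phi_2$ and have order $0$ or $1$. The fifth and sixth gaps of $\Phi_2$ are open and have these orders. Since $f$ is affine on $\Phi_2$, it has no jump at any gap of the last kind.

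Thus $f$ is constant on a lower stretch and on an upper stretch, which together omit only $O(\kappa)$ points near $0$, $J$ and $\Lambda$. Since $\kappa=o(T^3)$, the omitted points lie in four parts: $\Phi_1$, the face $P_0=\{v=0,\ u\ge T^4/2\}$, and their images under complementation.

Each of these parts has more than half of its points in a single stretch. An affine function that is constant on more than half of a face is constant on that face. Finally, most of $P_0$ lies in the upper stretch, while its point $(0,T^4/2)$ lies in the lower one. So the two constants agree, and $f$ is constant. ∎

**Proof of Lemma 9.** Complementation preserves gap vectors, so we treat the lower interval. Write $u$ in base $T$, with digits $u_0,\dots,u_3$. All four digits of $w+1$ equal $1$. Call a digit *small* if it is a multiple of $4$ less than $T/4$. Consider these families of gaps:

- For each $i$ and $k$, the gaps from $(1,u)$ to $(0,u+w+1)$ with $u_i=k$ and the other digits small. Here $0\le k<T$ if $i\le2$, and $0\le k<T/2$ if $i=3$.
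- The gaps from $(0,u+w)$ to $(1,u)$ with all digits small.

In every case $u<T^4/2-3T^3/4$, so these gaps lie in $[2w,\Lambda/2]$. Each family has at least $(T/16)^3$ members, all with the same vector. It suffices to show that a linear functional $a$ vanishing on all these vectors is zero.

Adding one to a digit with $j<t$ trailing ones changes its bits by $e_j-\sum_{j'<j}e_{j'}$. These $t$ vectors form a basis. Comparing the families with $k=2^j-1$ shows that, on digit $i$, the functional $a$ takes a common value $\alpha_i$ on all of them. Hence
$$a(y)=\alpha v+\sum_i\alpha_iu_i,\qquad \alpha=\alpha_0+\alpha_1+\alpha_2+\alpha_3 .$$
The last family gives $\alpha=\alpha_1+\alpha_2+\alpha_3$, so $\alpha_0=0$. When $k=T-1$, digit $i$ drops by $T-1$ and digit $i+1$ rises by $2$. This gives $\alpha_{i+1}=T\alpha_i$ for $i\le2$. Thus $a=0$. ∎

**Proof of Theorem 10.**

*Step 1: vacancies reserved for $\mathcal S$.* Choose disjoint Hamming balls $B_1,\dots,B_p$ of radius one in $Q_r$. For each $z\in B_j$ we will make the gap $\gamma_j$ of Lemma 7 a vacancy over $z$, by centering a triple on it if it is not blank. Call these $(r+1)p$ vacancies *reserved*. Each fiber has at most one.

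Their rows in $M$ are independent already on the columns of $\mathcal S$. Indeed, on a function $a(z)f(y)$ with $a$ affine and $f\in Y$, the row for $(z,\gamma_j)$ gives $\pm a(z)$ times the jump of $f$ at $\gamma_j$. These jumps are independent, and each $B_j$ is an affine basis.

*Step 2: bundle parameters.* Divide the bundles into four *classes* by orientation and by the parity of the center. Fix a class. Take a Hamiltonian path
$$\zeta_1,\xi_1,\zeta_2,\xi_2,\dots,\zeta_L,\xi_L,\qquad L=2^{r-1},$$
of $Q_r$ in which the $\zeta_i$ are the centers of the class. Its away thresholds fill one zone over each $\xi_i$. We count blank and stray gaps with the zone that surrounds them.

We define two kinds of *links*, each of which will serve at most $s$ vacancies.

- An *internal link* is a pair of consecutive light units, or of consecutive heavy units, in a bundle. A bundle with parameter $h$ has $\kappa-h-2$ of them.
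- For $i<L$ there are two *external links* between the bundles at $\zeta_i$ and $\zeta_{i+1}$. One joins their sets of light units and the other their sets of heavy units. Each will serve exactly $s$ vacancies over $\xi_i$.

Let $d_i$ be the number of blank and stray vacancies in the zone over $\xi_i$, minus the number of reserved vacancies there, minus $2s$ if $i<L$. Then $|d_i|=O(N)$, and $d_i$ does not depend on the bundle parameters. Put $b_i=s(\kappa-2)-d_i$. Starting from $c_0=0$, define integers $h_i,c_i$ by
$$c_{i-1}+b_i=Nh_i+c_i,\qquad 0\le c_i<N .$$
Give the bundle at $\zeta_i$ the parameter $h_i$. Since $h_i=s\kappa/N+O(1)$, (2) gives $N=o(h_i)$ and $h_i=o(\kappa)$.

The internal links of this bundle receive the following quotas of vacancies:

- $h_i+d_i+c_i$ over $\xi_i$, with $c_i$ omitted if $i=L$;
- $h_i-c_{i-1}$ over $\xi_{i-1}$, if $i>1$;
- $h_i$ over every other neighbor of $\zeta_i$, and $h_i$ in the home window.

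All quotas lie between $h_i/2$ and $2h_i$. The number of triples in a zone is the sum of the parameters of the bundles filling it. Hence, in each zone, the quotas and the external links together account for exactly the unreserved vacancies.

For $i<L$, using $N=r+1+s$, the total quota of the bundle is
$$(r+1)h_i+d_i+c_i-c_{i-1}=s(\kappa-h_i-2).$$
This is exactly the capacity of its internal links. For $i=L$ the total is smaller by $c_L$.

*Step 3: assigning links to fibers.* Consider a bundle with parameter $h=h_i$. Its $h$ heavy links $(1,2),(3,4),\dots$ each serve their own triple in the home window, and one vacancy over each of $s-1$ neighbors of the center. Its other $h-1$ heavy links each serve one vacancy over each of $s$ further neighbors. Choose all these neighbors distinct from $\xi_{i-1}$ and $\xi_i$. This respects the quotas and uses the full capacity of the heavy links.

List the light links $(j,j+1)$, first with even $j$ in decreasing order and then with odd $j$ in decreasing order. Repeat this list $s$ times. Fill the remaining quotas in directions $e_1,\dots,e_r$ with consecutive segments of the repeated list, which is long enough by Step 2.

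Each segment has length at most $2h=o(\kappa)$, so its pairs are disjoint. The first three segments involve only units numbered above $\kappa'$, so no buffer threshold is used.

For each external link, choose $s$ disjoint pairs of units of the appropriate kind, with one unit from each of the two bundles. Choose them so that their thresholds over $\xi_i$ are unused and outside the buffer. This is possible because internal links use no heavy thresholds of these bundles there, and only $o(\kappa)$ light ones.

We now have a pair of thresholds for every unreserved vacancy, and no threshold is used twice.

*Step 4: placing the thresholds.* Place the home thresholds, the buffer thresholds and the reserved triples. Over each $\xi_i$, flank the unreserved blank and stray vacancies of the zone by distinct light links from the quota of $\zeta_i$. There are $O(N)=o(h_i)$ such vacancies. The definition of an open gap ensures that these placements do not conflict. So far each link has received at most one gap vector, and that vector is nonzero.

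Treat the remaining pairs one at a time. For each pair, choose five adjacent unoccupied gaps in its zone, within $[2w,\Lambda-2w]$. Require that the vector of the middle gap lie outside the span of the vectors already given to the same link.

That span is a proper subspace, so Lemma 9 offers $(T/16)^3$ candidates for the middle gap. The buffer and the ends of the interval exclude $O(\kappa)$ of them. Earlier choices exclude $O(s\kappa)$, because a zone has $O(s\kappa)$ triples. By (2), a candidate remains. Make the central three gaps a triple, and place the pair so that it flanks the middle gap.

By Step 2, each zone now has exactly the right number of triples. Fill the empty triples with the remaining heavy thresholds, and the remaining gaps with the remaining light thresholds. This completes an arrangement.

*Step 5: full rank.* We claim that the vectors $q_\nu$ of Lemma 8, over all unreserved vacancies, are independent. Suppose $\sum_\nu\alpha_\nu q_\nu=0$.

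Add up the blocks of $s$ coordinates over the light units of each bundle, and likewise over its heavy units. The terms of internal links cancel. The external links form disjoint paths, and the gap vectors of each link are independent. Working inward from the end of each path shows that $\alpha_\nu=0$ on all external links. The internal links form disjoint paths on the units, so the same argument applies to them. This proves the claim.

The $q_\nu$ vanish on the columns of $\mathcal S$. By Step 1, they remain independent when the reserved rows are added. Fix a set of columns on which these rows form a nonsingular square matrix.

For each unreserved vacancy, let $\varepsilon_\nu\in\{0,1\}$ indicate whether its two thresholds are exchanged. The exchanges involve disjoint pairs of thresholds. By Lemma 8, row $\nu$ of $M$ becomes $M_\nu+\varepsilon_\nu q_\nu$, and the reserved rows do not change.

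The minor of $M$ on the chosen columns is thus a multi-affine polynomial in the $\varepsilon_\nu$, and the coefficient of $\prod_\nu\varepsilon_\nu$ is nonzero. Such a polynomial cannot vanish at every $0/1$ point. Some choice of exchanges therefore gives $V(\mathcal M\cup\mathcal S)=\mathbb R^{Q_n}$.

*Step 6: counting.* Each class has two fewer links than units. Let $R$ be the sum of the four final remainders $c_L$. The number of vacancies is $(r+1)p+s(|\mathcal M|-8)-R$, so (4) gives
$$N(|\mathcal M|+p+1)=2^n+s(p+9)+R. \tag{6}$$

It remains to choose $B$ and the stray vacancies so that $R\le N+s$. In each class, $c_L\equiv\sum_ib_i\pmod N$. This sum is a fixed integer minus the number of stray vacancies in the zones of the class. For $1\le j\le r$, the affine basis
$$B=\{0,e_1,\dots,e_j\}\cup\{e_1+e_l:l>j\}$$
has exactly $j$ points of odd parity.

The fibers of each parity have at least $2^{r-1}-r\ge N$ stray vacancies in total, which we may divide freely between the two orientations. Divide them so that both up classes have remainder zero.

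The remainder of the down class with even centers is then congruent to $j$ plus a fixed integer. As $j$ takes $r=N-s-1$ consecutive values, we can make this remainder at most $s+1$. The last class has remainder at most $N-1$. Hence $R\le N+s$, and (6) gives $N(|\mathcal M|+p)\le2^n+s(p+10)$. ∎
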